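# A TWO-POINT CHARACTERIZATION OF PROXIMAL SUBGRADIENT SET-VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Poliquin characterized proximal subgradient mappings by a selection property that involves cycles of every length. We determine when inequalities between two points are enough. Let $\mathcal A$ be a linear space of symmetric $n\times n$ matrices containing a positive definite matrix, and assign a point of $\mathbb R^n$ to every quadratic function with Hessian in $\mathcal A$. We show that all monotone assignments are cyclically monotone if and only if $\mathcal Av=\mathbb R^n$ for every $v\ne0$. For these spaces, and for no others, a two-point selection property characterizes the proximal subgradient mappings of proper lower semicontinuous functions of superquadratic growth. After the addition of a smooth gradient, the test covers all proper lower semicontinuous functions on $\mathbb R^n$. A space of dimension $2n-1$ suffices, and this is best possible when $n-1$ is a power of two.

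## 1. Introduction.

A basic inverse problem of nonsmooth analysis is to decide whether a set-valued mapping $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^n$ consists of the subgradients of some function. We study it for proximal subgradients. Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and proper (*i.e.*, finite somewhere). When $f(\bar x)$ is finite, the set $\partial_pf(\bar x)$ of *proximal subgradients* consists of the vectors $u$ for which there is $t>0$ with
$$f(x)\ge f(\bar x)+\langle u,x-\bar x\rangle-(t/2)\|x-\bar x\|^2\quad\text{for all }x\text{ near }\bar x.$$
At other points the set is empty. We call $f$ *superquadratic* if $f(x)/\|x\|^2\to\infty$ as $\|x\|\to\infty$. This includes every function with bounded domain.

A mapping is *cyclically monotone* if
$$\langle y_1,x_2-x_1\rangle+\langle y_2,x_3-x_2\rangle+\dots+\langle y_k,x_1-x_k\rangle\le0$$
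for every finite family $(x_i,y_i)$ in its graph, and *monotone* if this holds for $k=2$. By Rockafellar's theorem [18], the subdifferentials of proper lower semicontinuous convex functions are the maximal cyclically monotone mappings. Monotonicity is much weaker, as any nonzero skew matrix shows.

Janin [12] and Daniilidis, Georgiev and Penot [8] extended this theory to lower-$C^1$ functions. Poliquin [16] treated all lower semicontinuous functions with a quadratic minorant. His criterion selects points $x\in(\Gamma+tI)^{-1}(z)$ for $t\ge\bar t$ and lifts them to the paraboloid by $x\mapsto(x,-\|x\|^2/2)$. The resulting mapping of $(z,t)$, suitably convexified, must then be maximal cyclically monotone. Later work characterizes Clarke subdifferentials of locally Lipschitz functions [4], [5] and proximity operators of nonconvex functions [10]. Each of these criteria contains an integrability hypothesis, expressed through cycles, line integrals, a vanishing curl or a potential.

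Can integrability be a conclusion instead? We show that it can, if the matrices $tI$ are replaced by a large enough linear space, and we find exactly which spaces are large enough.

Let $\mathcal A$ be a linear space of symmetric $n\times n$ matrices containing a positive definite matrix. A function $X:\mathbb R^n\times\mathcal A\to\mathbb R^n$ is a *monotone selector* if, for any two parameters $(z,A)$ and $(z',A')$, the vectors
$$x=X(z,A),\quad u=z-Ax,\quad x'=X(z',A'),\quad u'=z'-A'x'$$
satisfy
$$\langle u-u',x-x'\rangle+\tfrac12\langle(A+A')(x-x'),x-x'\rangle\ge0.\tag{1.1}$$
No continuity or measurability is assumed. We say that $X$ *generates* $\Gamma$ if

(a) $X(z,A)\in(\Gamma+A)^{-1}(z)$ for all $(z,A)$;

(b) every point of $\operatorname{gph}\Gamma$ has the form $(X(z,A),z-AX(z,A))$.

A mapping generated by a monotone selector has the *two-point selection property*. Finally, $\mathcal A$ is *transitive* if $\{Av:A\in\mathcal A\}=\mathbb R^n$ for every $v\neq0$.

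Our main result, Theorem 2.7, is that the two-point selection property characterizes the proximal subgradient mappings of proper lower semicontinuous superquadratic functions if and only if $\mathcal A$ is transitive. Like Poliquin's criterion, it asks for the existence of a selection. However, it involves no cycles, convex hulls or maximality. Corollary 2.8 removes the growth condition by allowing the addition of a smooth gradient. Corollary 2.9 shows that the Hankel matrices suffice, and that there is a topological lower bound on $\dim\mathcal A$.

The heart of the matter is that monotonicity implies cyclic monotonicity for mappings into a certain $n$-dimensional manifold. The closest earlier results come from mechanism design, where cyclic monotonicity means implementability (Rochet [17]). Saks and Yu [20] proved the implication for mappings with convex domain and finite range. Other domains, still with finite range, are studied in [3] and [13]. Archer and Kleinberg [2] allow infinite ranges but assume that the circulation around small triangles vanishes. Carbajal and Müller [6] treat some infinite ranges under a richness condition on the admissible objective functions. In our setting the objectives form a finite-dimensional space, and $X$ may take all values in an open subset of $\mathbb R^n$.

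The implication is a global one. If $L\ne0$ is skew, then $X(z,A)=(L+A)^{-1}z$ satisfies (1.1) for all positive definite $A,A'$, although $L$ is not a gradient. The proof must therefore use what happens when $A$ decreases until a point ceases to be selected. We show that any curl present at that moment must either pass to another point or be absorbed at a degenerate parameter. Transitivity rules out the first possibility and confines the second to codimension at least three.

## 2. Main result.

A linear change of variables preserves all the notions above, so we assume in the proofs that $I\in\mathcal A$. Give $\mathcal A$ the trace inner product, and let $\Pi$ be the orthogonal projection of the symmetric matrices onto $\mathcal A$. Put
$$m=\dim\mathcal A,\qquad E=\mathbb R^n\times\mathcal A,\qquad N=n+m.$$
For $p=(z,A)\in E$ and $x\in\mathbb R^n$, let
$$\ell(x)=\big(x,-\tfrac12\Pi(xx^T)\big),\qquad q_p(x)=\langle p,\ell(x)\rangle=\langle z,x\rangle-\tfrac12\langle Ax,x\rangle .$$
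If $p=(u+Ax,A)$ and $p'=(u'+A'x',A')$, then
$$\langle p-p',\ell(x)-\ell(x')\rangle=\langle u-u',x-x'\rangle+\tfrac12\langle(A+A')(x-x'),x-x'\rangle.\tag{2.1}$$
Thus $X$ is a monotone selector exactly when $\ell\circ X:E\to E$ is monotone.

The set $S=\ell(\mathbb R^n)$ is a closed submanifold of $E$. Its tangent space at $\ell(x)$ is
$$S_x=\big\{\big(v,-\tfrac12\Pi(xv^T+vx^T)\big):v\in\mathbb R^n\big\}.$$
The displayed vector also belongs to $S_{x'}$ if and only if $v\perp\mathcal A(x-x')$. Hence, when $\mathcal A$ is transitive,
$$S_x\cap S_{x'}=\{0\}\quad\text{for }x\ne x'.\tag{2.2}$$

We begin with the part of the argument that adapts Poliquin's quadratic conjugate [15], [16].

THEOREM 2.1. *(a) Let $f$ be proper, lower semicontinuous and superquadratic. Then $q_p-f$ attains its maximum for every $p\in E$. Any choice of maximizers $X(p)$ is a monotone selector and generates $\partial_pf$.*

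*(b) If $X:E\to\mathbb R^n$ and $\ell\circ X$ is cyclically monotone, then $X$ arises in this way from some such $f$.*

PROOF. (a) The growth condition gives attainment. Adding the optimality inequalities for $p$ and $p'$ shows that $\ell\circ X$ is monotone. If $x$ maximizes $q_p-f$, then $z-Ax=\nabla q_p(x)\in\partial_pf(x)$.

Conversely, let $u\in\partial_pf(\bar x)$. Since $f$ is bounded below, for large $t$ the inequality defining $u$ holds on all of $\mathbb R^n$ and is strict for $x\ne\bar x$. Therefore $X(u+t\bar x,tI)=\bar x$.

(b) By [18, Theorem 24.8] there is a convex function $h$, necessarily finite, with $\ell(X(p))\in\partial h(p)$ for all $p$. Put
$$f(x)=\sup_{p\in E}\{q_p(x)-h(p)\}.$$
This function is lower semicontinuous, and $q_p-f\le h(p)$ with equality at $X(p)$. In particular $f$ is proper. It is superquadratic because $f(x)\ge(s/2)\|x\|^2-h(0,-sI)$ for every $s$. ∎

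We need two elementary lemmas. A bilinear form $\beta$, not necessarily symmetric, is called *nonnegative* if $\beta(v,v)\ge0$ for all $v$. Its *alternating part* is $\beta(v,v')-\beta(v',v)$.

LEMMA 2.2. *If $\beta$ is nonnegative, then $\beta(v,\cdot)=0$ if and only if $\beta(\cdot,v)=0$. Such a vector $v$ lies in the kernel of the alternating part of $\beta$.*

PROOF. Either condition gives $\beta(v,v)=0$. The symmetric part of $\beta$ is positive semidefinite, so $\beta(v,\cdot)+\beta(\cdot,v)=0$. ∎

If $\xi_0$ is a Lebesgue density point of $Y\subset\mathbb R^d$, then for every $v$ the set $Y$ contains points $\xi_0+rv+o(r)$ as $r\downarrow0$. We use this repeatedly to differentiate relations that hold only on $Y$.

LEMMA 2.3. *Let $\xi_0\in Y$ be a density point of $Y$. Let $a,b$ be mappings into a Euclidean space that are differentiable at $\xi_0$. Suppose that, for some constant $\kappa$,*
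$$\sum_i\langle b(\xi_i),a(\xi_{i+1})-a(\xi_i)\rangle\le\kappa\sum_i\|\xi_{i+1}-\xi_i\|^2$$
*for all cycles $\xi_1,\dots,\xi_k,\xi_{k+1}=\xi_1$ in $Y$. Then the form $\langle Da(\xi_0)v,Db(\xi_0)v'\rangle$ is symmetric.*

PROOF. Subtracting $b(\xi_0)$ from $b$ does not change the left side. Take $\xi_i=\xi_0+rv_i+o(r)$ and divide by $r^2$. In the limit, the same inequality holds for the linear maps $Da,Db$ and every cycle $(v_i)$.

Apply this to finer and finer polygons inscribed in the loop $(\cos s)v+(\sin s)v'$. The right side tends to zero, and we obtain
$$\pi\big(\langle Db\,v,Da\,v'\rangle-\langle Db\,v',Da\,v\rangle\big)\le0.$$
Now exchange $v$ and $v'$. ∎

Next we recall some facts about a maximal monotone mapping $T$ whose domain is the whole of an $N$-dimensional Euclidean space; see [19, Chapter 12]. It is locally bounded, its graph is closed, and $T$ and $T^{-1}$ have convex values. If $T_0$ is a selection of $T$ on a dense set, then
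$$T(p)=\operatorname{con}\{\lim T_0(p_k):p_k\to p\},\tag{2.3}$$
where $\operatorname{con}$ denotes the convex hull. Indeed, the right side is a compact convex subset of $T(p)$. Given $y\in T(p)$ and a unit vector $e$, approach $p$ asymptotically from the direction $e$. This gives a limit $\bar y$ with $\langle\bar y-y,e\rangle\ge0$, so $y$ cannot be separated from the right side.

By Minty's theorem, $\operatorname{gph}T$ has a Lipschitz parametrization $w\mapsto(p(w),y(w))$ over the whole space, with $p(w)+y(w)=w$. Following Alberti and Ambrosio [1], we use it to integrate differential forms over the graph. Forms in $(p,y)$ are identified with their pullbacks, which are defined for almost every $w$. In orthonormal coordinates, put
$$\Omega=\sum_{i=1}^N dp_i\wedge dy_i .$$
The following hold, the first two at every point of differentiability.

(i) The form $\langle Dp\,v,Dy\,v'\rangle$ is nonnegative and has alternating part $\Omega$. Since $Dp+Dy=I$, the form $\langle Dp\,v,v'\rangle$ is nonnegative too. Thus $\det Dp\ge0$. By Lemma 2.2, $\ker Dp\subset\ker\Omega$ and the range of $Dp$ is $(\ker Dp)^\perp$.

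(ii) The function $p(\cdot)$ is constant on the convex set $p(w)+T(p(w))$, which contains $w$. So differences of elements of $T(p(w))$ lie in $\ker Dp(w)$.

(iii) If $\eta$ is a smooth $(N-1)$-form whose support meets $\operatorname{gph}T$ in a compact set, then $\int d\eta=0$. This follows from Stokes' theorem by mollifying the parametrization.

We use Rademacher's theorem, the area formula and the Gauss–Green theorem freely. We also use the fact that a Lipschitz map agrees, together with its derivative, with a $C^1$ map outside a set of arbitrarily small measure. All of these are in [9].

The next lemma says that the curl of $T$ has no singular part. It belongs to the circle of ideas in [1], and we include a proof for completeness.

LEMMA 2.4. *If $\Omega=0$ almost everywhere on $\{\det Dp\ne0\}$, then $T$ is the subdifferential of a finite convex function.*

PROOF. Fix $i\ne j$, let $dp^J$ be the product of the other $N-2$ differentials $dp_k$, and let $\varphi$ be a smooth function of $p$ with compact support. The $N$-form $\Omega\wedge dp^J$ vanishes almost everywhere. Where $Dp$ is invertible this is the hypothesis, and elsewhere the form has a nonzero kernel by (i).

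Applying (iii) to $\varphi\,(\sum_k y_k\,dp_k)\wedge dp^J$ therefore gives
$$\int(y_j\partial_i\varphi-y_i\partial_j\varphi)\det Dp\;dw=0 .$$
Since $T$ is single-valued almost everywhere, the area formula turns this into $\int(T_j\partial_i\varphi-T_i\partial_j\varphi)\,dp=0$. Hence $T=\nabla h$ almost everywhere for some locally Lipschitz $h$. The mollifications of $h$ have monotone gradients, so $h$ is convex. By (2.3), $T=\partial h$. ∎

We can now prove the central fact.

THEOREM 2.5. *If $\mathcal A$ is transitive and $X$ is a monotone selector, then $\ell\circ X$ is cyclically monotone.*

PROOF. Let $T$ be a maximal monotone extension of $\ell\circ X$. Since $S$ is closed, (2.3) gives
$$T(p)=\operatorname{con}(T(p)\cap S).\tag{2.4}$$
Let $W=\{w:y(w)\in S\}$. If $Dp(w)$ is invertible, then $T(p(w))$ is a singleton by (ii), so $w\in W$. By Lemma 2.4 it is enough to prove that $\Omega=0$ almost everywhere on $W$.

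We first introduce coordinates on $W$. For $(p,y)\in E\times E$, write $p=(z,A)$, let $x$ be the $\mathbb R^n$-component of $y$, and put $u=z-Ax$. On $E\times S$ we have $\sum p_i\,dy_i=\sum u_i\,dx_i$, and hence
$$\Omega=\sum_{i=1}^n du_i\wedge dx_i\quad\text{on }E\times S.\tag{2.5}$$
Consider the closed convex sets
$$F(x,u)=\{A\in\mathcal A:\ell(x)\in T(u+Ax,A)\}.$$
If $A\in F(x,u)$ and $P\in\mathcal A$ is positive semidefinite, then $A+P\in F(x,u)$. To see this, note that by (2.1) the new pair is monotonically related to every $(p',y')\in\operatorname{gph}T$ with $y'\in S$. By (2.4) it is monotonically related to the whole graph, and maximality applies. In particular, a nonempty $F(x,u)$ has interior points and contains $tI$ for all large $t$.

For a positive integer $t$, let $G_t$ be the closed set of pairs $(x,u)$ with $(t-1)I\in F(x,u)$. By (2.1), the function $\zeta=u+tx$ satisfies
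$$\langle\zeta-\zeta',x-x'\rangle\ge\|x-x'\|^2\quad\text{on }G_t.$$
Thus $G_t$ is parametrized by Lipschitz functions $x(\zeta)$ and $u(\zeta)=\zeta-tx(\zeta)$ on a closed set $Z_t\subset\mathbb R^n$. Extend $x(\cdot)$ to a Lipschitz function on $\mathbb R^n$, extend $u(\cdot)$ by the same formula, and write $F(\zeta)=F(x(\zeta),u(\zeta))$. Put
$$D_t=\{(\zeta,A):\zeta\in Z_t,\ A\in F(\zeta)\},\qquad \Psi_t(\zeta,A)=(u(\zeta)+Ax(\zeta),A)+\ell(x(\zeta)).$$
The sets $\Psi_t(D_t)$ have union $W$. The map $\Psi_t$ is locally Lipschitz, and on $D_t$ it has the locally Lipschitz left inverse $w\mapsto(u+tx,A)$. So null sets correspond under $\Psi_t|_{D_t}$, and the chain rule holds almost everywhere on $D_t$. Where $x(\cdot)$ is differentiable, put
$$R=Dx(\zeta),\qquad H(A)=Du(\zeta)+AR=I+(A-tI)R .$$

CLAIM 1. *For almost every $\zeta\in Z_t$,*
$$\langle H(A)v,Rv\rangle\ge0\quad\text{for all }A\in F(\zeta),\ v\in\mathbb R^n.\tag{2.6}$$
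*Moreover, $\det D\Psi_t>0$ almost everywhere on $D_t$.*

PROOF OF CLAIM 1. Fix a countable dense subset of $\mathcal A$. For each $A$ in it, almost every point of the closed set $\{\zeta\in Z_t:A\in F(\zeta)\}$ is a density point at which $R$ exists. At such a point, differentiating (2.1) with $A'=A$ gives $\langle H(A)v,Rv\rangle\ge0$. Since $F(\zeta)$ is the closure of its interior, (2.6) follows.

Let $A$ be interior to $F(\zeta)$. Then $\langle H(A)v,Rv\rangle\ge\varepsilon\|Rv\|^2$ for some $\varepsilon>0$. Hence $H(A)v=0$ implies $Rv=0$, and then $v=0$. The interior of $F(\zeta)$ is connected and contains $tI$, and $H(tI)=I$. So $\det H(A)>0$ on this interior. The boundary of $F(\zeta)$ is null, and almost everywhere on $D_t$ we have
$$\det H(A)=\det D(p\circ\Psi_t)=\det Dp\cdot\det D\Psi_t .$$
Since $\det Dp\ge0$, the claim is proved.

Integrals over $\Psi_t(D_t)$ can therefore be computed in the variables $(\zeta,A)$ with no change of orientation. By (2.5), in these variables $\Omega$ is the two-form in $d\zeta$ given by
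$$\omega_\zeta(v,v')=\langle v,Rv'\rangle-\langle v',Rv\rangle .$$
We must show that $\omega_\zeta=0$ for almost every $\zeta\in Z_t$. This is automatic for $n=1$, so assume $n\ge2$.

CLAIM 2. *Let $\gamma$ be a smooth $(N-3)$-form on $E\times E$ in which no differential $dy_i$ occurs. Then $\Omega\wedge d\gamma=0$ almost everywhere outside $W$.*

PROOF OF CLAIM 2. Each term of $\Omega\wedge d\gamma$ has a factor $\Omega\wedge dp^J$ with $|J|=N-3$. By (i), the kernel of this $(N-1)$-form contains $\ker Dp$. The form therefore vanishes if $\dim\ker Dp\ge2$. Since $Dp$ is singular outside $W$, it suffices to show that
$$W'=\{w\notin W:\dim\ker Dp(w)=1,\ \Omega(w)\ne0\}$$
is null. Suppose that it has positive measure.

For $w\in W'$, (ii) and (2.4) show that $T(p(w))$ is a nondegenerate segment, parallel to $\ker Dp(w)$, with endpoints in $S$. Our first task is to make these endpoints differentiable.

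Pass to a subset of $W'$ of positive measure on which all the segments meet two fixed closed balls, with centers $a_1\ne a_2$ and radius $\|e\|/10$, where $e=a_1-a_2$. This is possible because countably many pairs of centers suffice for all segments. For two points of this subset, monotonicity gives
$$|\langle p-p',e\rangle|\le\tfrac15\|e\|\,\|p-p'\|.$$
So on this subset $p$ is determined by its orthogonal projection $\xi$ onto $e^\perp$.

The line $\ker Dp$ is not orthogonal to $e$, and the range of $Dp$ is $(\ker Dp)^\perp$. It follows that $w\mapsto(\xi,c)$, where $c=\langle w,e\rangle$, has an invertible derivative. Shrink $W'$ once more, keeping its measure positive, so that $p,y$ and their derivatives agree on $W'$ with those of $C^1$ maps, and so that the corresponding $(\xi,c)$ is a $C^1$ chart on a neighborhood of $W'$. We use these $C^1$ maps below.

By Fubini's theorem there are $c\ne c'$ for which
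$$Y=\{\xi:\text{both }(\xi,c)\text{ and }(\xi,c')\text{ are coordinates of points of }W'\}$$
has positive measure in $e^\perp$. For $\xi\in Y$, these two points have the same value of $p$. Their values $y(\xi,c)$ and $y(\xi,c')$ are therefore distinct points of one segment. Write $p(\xi)=p(\xi,c)$, and fix a density point $\xi_0\in Y$.

For $(x,B)\in E$, put $V(x,B)=-2\operatorname{tr}B-\|x\|^2$. Then
$$V\big((1-s)\ell(x_1)+s\ell(x_2)\big)=s(1-s)\|x_1-x_2\|^2 .$$
For $\xi\in Y$, the endpoints of $T(p(\xi))$ are thus the two simple zeros of $V$ on the line through $y(\xi,c)$ and $y(\xi,c')$. By the implicit function theorem, near $\xi_0$ they are the restrictions to $Y$ of $C^1$ maps $y_1(\xi),y_2(\xi)$. With $\nu=y_1-y_2$, we have $y(\xi,c)=y_2(\xi)+s(\xi)\nu(\xi)$ for a $C^1$ function $s$.

For $\xi,\xi'\in Y$ near $\xi_0$, monotonicity between $(p(\xi),y_1(\xi))$ and $(p(\xi'),y_2(\xi'))$ gives
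$$\langle\nu(\xi),p(\xi')-p(\xi)\rangle\le\langle y_2(\xi')-y_2(\xi),p(\xi')-p(\xi)\rangle\le\kappa\|\xi'-\xi\|^2 .$$
By Lemma 2.3, the form $\langle D_\xi p\,v,D_\xi\nu\,v'\rangle$ is symmetric at $\xi_0$. At this point $D_\xi p$ is an isomorphism from $e^\perp$ onto $\nu^\perp$. Consequently the three forms
$$\langle D_\xi p\,v,D_\xi y_1v'\rangle,\qquad\langle D_\xi p\,v,D_\xi y_2v'\rangle,\qquad\langle D_\xi p\,v,D_\xi y(\xi_0,c)v'\rangle$$
have the same alternating part $\sigma$. The first two are nonnegative, by monotonicity.

Write $y_i(\xi_0)=\ell(x_i)$. Since $y_i$ maps $Y$ into $S$ near $\xi_0$, the range of $D_\xi y_i$ lies in $S_{x_i}$. By Lemma 2.2, $v\in\ker\sigma$ whenever $D_\xi p\,v$ belongs to one of the spaces
$$K_i=(S_{x_i}+\mathbb R\nu)^\perp\subset\nu^\perp,\qquad i=1,2 .$$
By (2.2), $\dim(S_{x_1}+S_{x_2})=2n$, and so
$$\dim(K_1+K_2)^\perp=\dim\big((S_{x_1}+\mathbb R\nu)\cap(S_{x_2}+\mathbb R\nu)\big)\le2(n+1)-2n=2 .$$
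Thus $\ker\sigma$ has codimension at most one in $e^\perp$. An alternating form has even rank, so $\sigma=0$.

Now $\sigma$ is the restriction of $\Omega$ to the hyperplane on which $c$ is constant. The vector $\nu$ is transversal to that hyperplane and lies in $\ker\Omega$. Hence $\Omega=0$ at a point of $W'$. This contradiction proves the claim.

CLAIM 3. *For almost every $\zeta\in Z_t$ with $\omega_\zeta\ne0$, the matrix $H(A)$ is singular at $\mathcal H^{m-1}$-almost every boundary point $A$ of $F(\zeta)$.*

PROOF OF CLAIM 3. On $E\times E$, consider the vector of one-forms
$$\theta=du+A\,dx=dz-(dA)x .$$
The second expression shows that no $dy_i$ occurs in $\theta$. Let $A_1,\dots,A_m$ be orthonormal coordinates on $\mathcal A$. Fix an index $j$, a set $J\subset\{1,\dots,n\}$ with $n-2$ elements, and $\chi\in C_c^\infty(\mathcal A)$. Put
$$\theta^J=\bigwedge_{i\in J}\theta_i,\qquad\gamma=\chi(A)\,\theta^J\wedge\bigwedge_{k\ne j}dA_k .$$

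Let $\psi\in C_c^\infty(\mathbb R^{2n})$. Bounds on $x,u,A$ give a bound on $p$, and hence on $y\in T(p)$. We may therefore apply (iii) to $\psi(x,u)\,\Omega\wedge\gamma$. By Claim 2, applied to $\psi\gamma$, we obtain
$$\int_W\Omega\wedge d(\psi\gamma)=0 .$$
In any of the coordinate systems $(\zeta,A)$, the forms $\Omega$, $d\psi$ and $\theta=H(A)\,d\zeta$ involve only $d\zeta_1,\dots,d\zeta_n$. The $(n+1)$-form $\Omega\wedge d\psi\wedge\theta^J$ thus vanishes almost everywhere on $W$, and
$$\int_W\psi(x,u)\,\Omega\wedge d\gamma=0.\tag{2.7}$$
The left side is the integral of $\psi$ against a locally finite signed measure on $\mathbb R^{2n}$. That measure must be zero. So (2.7) also holds when $\psi$ is the characteristic function of a bounded Borel subset of $G_t$.

Write
$$\omega_\zeta\wedge\theta^J=P_J(\zeta,A)\,d\zeta_1\wedge\dots\wedge d\zeta_n,$$
where $P_J$ is a polynomial in $A$. As a form in $dx$ and $du$, the form $\chi\theta^J$ has coefficients that depend on $A$ alone. Hence $\Omega\wedge d\gamma$ has density $\pm\partial(\chi P_J)/\partial A_j$ in the variables $(\zeta,A)$, with a fixed sign. By (2.7) and Claim 1, for almost every $\zeta\in Z_t$,
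$$\int_{F(\zeta)}\frac{\partial}{\partial A_j}\big(\chi(A)P_J(\zeta,A)\big)\,dA=0 .$$
Using a countable family of test functions that is $C^1$-dense on each ball, we may take the exceptional set independent of $j$, $J$ and $\chi$.

The Gauss–Green theorem for the convex set $F(\zeta)$ now shows that every $P_J(\zeta,\cdot)$ vanishes $\mathcal H^{m-1}$-almost everywhere on its boundary. If $H(A)$ is invertible, the forms $\theta^J$ span all $(n-2)$-forms on $\mathbb R^n$. In that case the $P_J(\zeta,A)$ can all vanish only if $\omega_\zeta=0$. This proves the claim.

To finish the proof of the theorem, let $\zeta$ be a density point of $Z_t$ outside the exceptional sets of Claims 1 and 3. Suppose that $\omega_\zeta\ne0$, so that $\dim\ker\omega_\zeta\le n-2$.

Let $A\in F(\zeta)$ and $H(A)v=0$ with $\|v\|=1$. Then $Rv\ne0$. By (2.6) the form $\langle H(A)\,\cdot,R\,\cdot\rangle$ is nonnegative, and its alternating part is $\omega_\zeta$. Lemma 2.2 gives $v\in\ker\omega_\zeta$. Thus $(v,A)$ belongs to
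$$\Sigma=\{(v,A)\in\ker\omega_\zeta\times\mathcal A:\ \|v\|=1,\ Rv\ne0,\ A(Rv)=tRv-v\}.$$
By transitivity, $A\mapsto A(Rv)$ maps $\mathcal A$ onto $\mathbb R^n$ whenever $Rv\neq0$. So $\Sigma$ is empty or is a smooth manifold of dimension at most $(n-3)+m-n=m-3$. Its projection to $\mathcal A$ is $\mathcal H^{m-1}$-null.

By Claim 3, the boundary of $F(\zeta)$ is therefore $\mathcal H^{m-1}$-null. Since $F(\zeta)$ is a closed convex set with interior points, this forces $F(\zeta)=\mathcal A$. Taking $A=-sI$ in (2.1) and letting $s\to\infty$, we find that $x(\zeta')=x(\zeta)$ for every $\zeta'\in Z_t$. Hence $R=0$ and $\omega_\zeta=0$, a contradiction. ∎

Without transitivity, curl can pass from one point to another. The following example makes it do so by reflection.

EXAMPLE 2.6. *If $\mathcal A$ is not transitive, there is a monotone selector with bounded range whose generated mapping is not $\partial_pf$ for any proper lower semicontinuous $f$.*

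There are unit vectors $v_1,v_2$ with $\langle Av_1,v_2\rangle=0$ for all $A\in\mathcal A$. They are orthogonal because $I\in\mathcal A$, and we take them as the first two coordinate vectors. On their span,
$$q_p(x)=z_1x_1+z_2x_2-\tfrac12(t_1x_1^2+t_2x_2^2),\qquad t_i=A_{ii}.$$
We construct a monotone selector for $n=2$ and all matrices $A=\operatorname{diag}(t_1,t_2)$. Regarded as a function of $(z_1,z_2,A_{11},A_{22})$ with values in this plane, it is then a monotone selector for $\mathcal A$.

Let $\bar x=(1,1)$. Let $C$ and $C_0$ be the closed discs about $\bar x$ of radii $1/2$ and $1/10$. Choose a smooth vector field $U_0$, supported in the interior of $C_0$, with Lipschitz constant at most $1/2$ and with curl not identically zero. Put $U(x)=2(x-\bar x)+U_0(x)$. For $z_1,z_2\ge0$, define $X(z,A)$ by two rules.

(1) If $\min t_i>-1$, it is the solution of $z\in U(x)+Ax+N_C(x)$, where $N_C$ is the normal cone. The solution exists and is unique because $U+A$ is continuous and strongly monotone.

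(2) If $\min t_i<-1/2$, it is any maximizer of $q_p(x)-\|x-\bar x\|^2$ over $C$.

A maximizer in (2) cannot lie in $C_0$. If it did, then for an index with $t_i<-1/2$ we would have
$$z_i=2(x_i-1)+t_ix_i<\tfrac15-\tfrac9{20}<0 .$$
So $U_0$ vanishes at the maximizer, and the two rules agree where both apply.

Inequality (1.1) holds for two parameters covered by (1), since then $\langle u-u',x-x'\rangle\ge\frac32\|x-x'\|^2$. It holds for two parameters covered by (2), by optimality. The two regions are relatively open and cover the convex set $\{z_1,z_2\ge0\}$. Monotonicity along a segment is a local property, so $\ell\circ X$ is monotone on this set.

For general $z$, put
$$X_i(z,A)=\varepsilon_i\,X_i\big((|z_1|,|z_2|),A\big),$$
where $\varepsilon_i=1$ if $z_i\ge0$ and $\varepsilon_i=-1$ otherwise. In $\langle p-p',\ell(x)-\ell(x')\rangle$, these signs do not affect the quadratic terms. The linear terms satisfy
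$$(z_i-z_i')(x_i-x_i')\ge(|z_i|-|z_i'|)(|x_i|-|x_i'|).$$
Hence $X$ is a monotone selector.

Let $\Gamma$ be the mapping that it generates on $\mathbb R^n$. Every $x\in C_0$ is selected, namely for $A=I$ and $(z_1,z_2)=U(x)+x$, which has positive components. Such an $x$ can be selected only by rule (1), without reflection. So the projection of $\Gamma(x)$ onto the plane is $\{U(x)\}$.

Suppose that $\Gamma=\partial_pf$. Since $\operatorname{dom}\partial_pf$ is dense in $\operatorname{dom}f$, the latter lies in the plane. The restriction $g$ of $f$ to the plane then has $\partial_pg=\{U\}$ on $C_0$. A lower semicontinuous function that is finite somewhere on an open convex set and has bounded proximal subgradients there is Lipschitz on that set. Its Clarke subdifferential is the convex hull of its limiting proximal subgradients; see [7, Chapters 1 and 2] for these facts. Thus $U=\nabla g$ on the interior of $C_0$, contrary to the choice of $U_0$.

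We are ready for the characterization.

THEOREM 2.7. *Let $\mathcal A$ be a linear space of symmetric $n\times n$ matrices containing a positive definite matrix. The following are equivalent.*

*(a) $\mathcal A$ is transitive.*

*(b) For every monotone selector $X:\mathbb R^n\times\mathcal A\to\mathbb R^n$, the mapping $\ell\circ X$ is cyclically monotone.*

*(c) A mapping $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^n$ has the two-point selection property if and only if $\Gamma=\partial_pf$ for a proper, lower semicontinuous, superquadratic function $f$.*

PROOF. Theorem 2.5 gives (a) ⟹ (b), Theorem 2.1 gives (b) ⟹ (c), and Example 2.6 gives (c) ⟹ (a). ∎

NOTE. The space $\{tI:t\in\mathbb R\}$ is transitive only for $n=1$. For $n\ge2$, the cycles in a criterion based on Poliquin's paraboloid therefore cannot be replaced by (1.1). This remains so even if all real $t$ are used and $\Gamma$ has bounded domain.

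The next corollary needs neither a growth condition nor a quadratic minorant.

COROLLARY 2.8. *Let $\mathcal A$ be as in Theorem 2.7 and transitive. Then $\Gamma=\partial_pf$ for some proper lower semicontinuous $f$ on $\mathbb R^n$ if and only if $\Gamma+\nabla\rho$ has the two-point selection property for some $\rho\in C^\infty(\mathbb R^n)$. If $f$ has a quadratic minorant, one can take $\rho(x)=\|x\|^4$.*

PROOF. A proper lower semicontinuous $f$ is bounded below on bounded sets. So $f+\rho$ is superquadratic for a suitable smooth $\rho$, and $\|x\|^4$ is suitable when $f$ has a quadratic minorant. Both implications now follow from Theorem 2.7 and the identity $\partial_p(f+\rho)=\partial_pf+\nabla\rho$. ∎

We next count the matrices that the test requires. The link with projective spaces used in the proof is due to Hopf [11].

COROLLARY 2.9. *For $n\ge2$, let $m(n)$ be the least dimension of a space $\mathcal A$ for which the conditions of Theorem 2.7 hold. Then*
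$$n+1\le m(n)\le2n-1,$$
*and $m(n)=2n-1$ when $n-1$ is a power of two.*

PROOF. The Hankel matrices $A=(a_{i+j})$ form a space of dimension $2n-1$, which contains the positive definite Hilbert matrix. If $\langle Av,v'\rangle=0$ for all of them, then the polynomials with coefficient vectors $v$ and $v'$ have product zero. So $v=0$ or $v'=0$, and the space is transitive.

Now let $\mathcal A$ be transitive, of dimension $m$, with $I\in\mathcal A$. The map $v\mapsto\Pi(vv^T)$ sends the unit sphere into the hyperplane of $\mathcal A$ on which the trace is one. If $v$ and $v'$ have the same image, then $\langle A(v-v'),v+v'\rangle=0$ for all $A\in\mathcal A$, so $v'=\pm v$. Its derivative is injective for the same reason.

We obtain a smooth embedding of $\mathbb{RP}^{n-1}$ in $\mathbb R^{m-1}$. Since the manifold is closed, $m-1\ge n$. If $d$ is a power of two, then $\mathbb{RP}^d$ has no smooth embedding in $\mathbb R^{2d-1}$ [14, §11]. With $d=n-1$, this gives $m\ge2n-1$. ∎

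Finally, the passage from two points to cycles persists when further smooth objectives are admitted. For a space as large as $C^1(\mathbb R^n)$ this is close in spirit to [6], but here the space may be finite-dimensional.

COROLLARY 2.10. *Let $\mathcal A$ be as in Theorem 2.7 and transitive. Let $\mathcal V\subset C^1(\mathbb R^n)$ be a linear space containing every $q_p$. Suppose that $X:\mathcal V\to\mathbb R^n$ satisfies*
$$(g-g')(X(g))\ge(g-g')(X(g'))\quad\text{for all }g,g'\in\mathcal V .$$
*Then there is a proper lower semicontinuous $f$ such that $X(g)$ maximizes $g-f$ for every $g\in\mathcal V$.*

PROOF. Let $T_0(g)$ be the functional of evaluation at $X(g)$. We show that the monotone mapping $T_0$ is cyclically monotone. A cycle involves only finitely many functions, so for this purpose we may assume that $\mathcal V$ is finite-dimensional and identify it with its dual.

By Mignot's theorem [19, Chapter 12], a maximal monotone extension $T$ of $T_0$ is single-valued and differentiable at almost every $g$. At such a point $X$ is differentiable too, because $\mathcal V$ contains the linear functions. The form
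$$\beta(g_1,g_2)=\langle g_1,DT(g)g_2\rangle=\langle\nabla g_1(X(g)),DX(g)g_2\rangle$$
is nonnegative. Apply Theorem 2.5 to $p\mapsto X(g+q_p)$, and then Lemma 2.3. This shows that $\beta$ is symmetric on the functions $q_p$.

Every member of $\mathcal V$ is the sum of a linear function and a function whose gradient vanishes at $X(g)$. By Lemma 2.2, the second summand contributes nothing in either argument of $\beta$. Hence $\beta$ is symmetric.

By the area formula, for almost every $w$ with $\det Dp(w)\ne0$, the point $p(w)$ is one of these points $g$. There $Dy=DT\,Dp$, so $\Omega=0$. Lemma 2.4 now shows that $T_0$ is cyclically monotone.

Return to the original space $\mathcal V$. Rockafellar's construction, which is purely algebraic (see [17], [18]), gives $h:\mathcal V\to\mathbb R$ with
$$h(g')\ge h(g)+(g'-g)(X(g))\quad\text{for all }g,g'.$$
The function $f=\sup_{g\in\mathcal V}\{g-h(g)\}$ has the required properties. ∎
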